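# Sorting in Large Networks: Efficiency and Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does complementarity still make people link with their own kind when they also benefit from their partners' partners? We study the connections model with $n$ heterogeneous agents, supermodular link values, transfers along links, a quota of $\kappa$ links per agent and constant decay $\delta$. The answer turns on $R=\delta(\kappa-1)$. For fixed $R<1$, pairwise stable networks are asymptotically efficient and asymptotically sorted as $\log n/\log\kappa\to\infty$, whatever the distribution of types. This remains true if pairs ignore vanishingly small gains. For a fixed quota and finitely many types with positive shares, we characterize all such networks. For every $R>1$ both conclusions fail: for suitable large quotas there are exactly stable networks, with $\log n/\log\kappa$ arbitrarily large, in which every link joins the lower half of the type distribution to the upper half and a fixed share of welfare is lost. Finally, for $R>1$, a fixed quota and finitely many types with positive shares, we determine up to constants the social value of any number of links across types. Efficient networks then need at least order $n/\log n$ such links.

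*Keywords:* assortative matching; network formation; network externalities; pairwise stability.

## 1. Introduction

Becker (1973) showed that when types are complements and utility is transferable, voluntary matching puts like with like and maximizes output. In his model only the partner matters. Friendships and collaborations also give access to other people. Jackson and Wolinsky (1996) showed that such externalities can drive stable and efficient networks apart.

Bjerre-Nielsen (2015, 2020) combined the two models and asked when sorting is stable and when it is optimal. Benefits in the standard connections model decay at a constant rate, and for this case the 2015 paper has one general result about large populations. If $\delta(\kappa-1)<1$, then networks that no coalition of any size can block are asymptotically sorted. The argument goes through the grand coalition, which imposes efficiency. It leaves open what happens when only pairs can coordinate, and whether the bound on $\delta$ is a real boundary.

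We answer both questions. The number $R=\delta(\kappa-1)$ measures how much a partner's other partners are worth relative to the partner. When $R<1$, pairs reach in a large population what a planner would. When $R>1$, an agent can value a partner mainly for that partner's contacts. The best way to reach one's own kind may then be to link with the other kind.

**Contributions.** The first contribution is a welfare theorem. For $R<1$ and any profile of types, Theorem 1 bounds the welfare loss and the mismatch of every pairwise stable network. Both vanish in relative terms when $\log n/\log\kappa\to\infty$. Nobody needs to pay for links between third parties. For a fixed quota and finitely many types with positive shares, Theorem 2 identifies the networks that are stable up to vanishing gains. They are exactly those that are perfectly sorted, exhaust the quota and have no short cycles.

The second contribution is a reversal of Becker's prediction. For every $R>1$, Theorem 3 constructs exactly pairwise stable networks in which the two halves of the type distribution link only with each other. It covers every supermodular technology with two types, and any finite number of types when individual link values have increasing differences. The quota in this construction is large, but $\log n/\log\kappa$ can be as large as we like. The threshold $R=1$ in the welfare theorem is therefore sharp.

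The third contribution concerns policy, for a fixed quota $\kappa\ge3$ and finitely many types with positive shares. Theorem 4 shows that perfect sorting is asymptotically efficient if and only if $R\le1$. For $R>1$ it gives the order of the gain from any number of links across types.

**Related literature.** The closest work is Bjerre-Nielsen (2015). Its characterization of pairwise stability (Theorem 1 there) is for two types and hyperbolic decay, where all indirect connections count equally. Under constant decay it gives sufficient conditions for stability within a special class of networks (Theorem 2 there), and the coalitional result described above (Proposition 3 there). Our Theorem 1 replaces coalitions by pairs and derives efficiency as a conclusion.

Jackson and Rogers (2005) and de Martí and Zenou (2017) study connections models in which groups differ in their costs of linking. Bloch and Jackson (2007) show that supporting efficient networks generally calls for richer transfers than payments between partners. Chade and Eeckhout (2020) obtain inefficient sorting from a different externality, namely competition between teams. Our proof compares an agent's position with what she could obtain with someone like herself. This is a network version of the segregation payoff of Legros and Newman (2002).

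The graph underlying Theorem 3 is due to Cames van Batenburg and Korsky (2026), and its folded version to Isham et al. (2026). Alimi et al. (2026) showed that its links are hard to replace, and used the folded version to construct equilibria of a network creation game without types. Lemma 3 collects the geometry we take from these papers. What is new in Theorem 3 is that complementarity and transfers make the unfolded, bipartite graph stable.

**Paper organization.** Section 2 sets up the model. Section 3 treats $R<1$, and Section 4 shows what changes when $R>1$. Section 5 discusses what remains open. Auxiliary results are in Appendix A and proofs are in Appendix B.

## 2. Model

The model is the degree quota model of Bjerre-Nielsen (2015) with constant decay. There are $n$ agents, and agent $i$ has type $x_i\in[0,1]$. The number of agents of type $x$ is $n_x$.

**Linking and networks.** A network $\mu$ is a set of undirected links in which each agent $i$ has degree $k_i\le\kappa$, where $\kappa\ge2$. A link is a *cross link* if its ends have different types, and *internal* otherwise. A network without cross links is *perfectly sorted*.

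**Network measures.** The distance between $i$ and $j$ is $d_{ij}(\mu)$, possibly infinite. The agents at distance exactly $t$ from $i$ form $S_t(i)$, and those at distance at most $t$ form $B_t(i)$. The *girth* is the length of a shortest cycle.

**Utility.** Let $\delta\in(0,1)$ and $\delta^\infty=0$. Agent $i$ has utility
$$u_i(\mu)=\sum_{j\ne i}w_{ij}z_{ij},\qquad w_{ij}=\delta^{d_{ij}(\mu)-1},\qquad z_{ij}=z(x_i,x_j).$$
Welfare is $U=\sum_iu_i$. The function $z$ is fixed throughout. It takes values in $[\underline z,\bar z]$ with $\underline z>0$, and it is $\Lambda$-Lipschitz in each argument. We write
$$\lambda=\kappa-1,\qquad R=\delta\lambda .$$
We assume throughout that
$$g(x,y):=z(x,x)+z(y,y)-z(x,y)-z(y,x)>0\qquad\text{for }x\ne y .$$
This follows from strict supermodularity of the total link value $z(x,y)+z(y,x)$. Write $g_{ij}=g(x_i,x_j)$.

For a set $A$ of agents let $z_i(A)=\sum_{k\in A\setminus\{i\}}z_{ik}$. Summing a geometric series gives
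$$u_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}z_i(B_t(i)).\tag{1}$$

**The game framework.** Transfers run along links. On link $ij$ agent $i$ receives $\tau_{ij}=-\tau_{ji}$, and her net payoff is utility plus transfers received. In a *pairwise move*, two agents delete any of their own links and may add the link between them, subject to the quota. Transfers on deleted links end. Transfers on retained links with outsiders continue. The *gain* from a move is the change in the sum of the two net payoffs. A single agent may also delete links on her own.

**Stability.** A network is *$\varepsilon$-stable* if there are transfers under which no move by one or two agents gains more than $\varepsilon$. It is *pairwise stable* if it is $0$-stable. One may read $\varepsilon$ as a cost of renegotiating.

A sequence of economies is a *large market* if $\log n/\log\kappa\to\infty$. This includes a fixed quota with $n\to\infty$. A sequence of networks is

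- *asymptotically stable* if it is $\varepsilon_n$-stable for some $\varepsilon_n\to0$;
- *asymptotically efficient* if $U(\mu_n)/\max_\mu U(\mu)\to1$;
- *asymptotically sorted* if, for each $\rho>0$, the share of links with $|x_i-x_j|>\rho$ tends to zero.

## 3. Sorting in type

Suppose $R<1$. Since $z_{ij}+z_{ji}=z_{ii}+z_{jj}-g_{ij}$, every network satisfies
$$U=\sum_iz_{ii}\sum_{j\ne i}w_{ij}-\sum_{\{i,j\}}w_{ij}g_{ij}\ \le\ \frac1{1-R}\sum_ik_iz_{ii}-\sum_{ij\in\mu}g_{ij}.\tag{2}$$
The inequality uses $|S_t(i)|\le k_i\lambda^{t-1}$. No network can therefore exceed
$$\bar U=\frac{\kappa}{1-R}\sum_iz_{ii}.$$
Stable networks come close to this bound.

**Theorem 1.** *Let $R<1$, and let $r\ge1$ be an integer with $n\ge4\kappa^{2r}$. For every profile of types and every $\varepsilon$-stable network $\mu$,*
$$\sum_{ij\in\mu}g_{ij}\ \le\ \bar U-U(\mu)\ \le\ \frac{\kappa n}{1-R}\left(\frac\varepsilon2+\frac{3\bar zR^r+8\Lambda\kappa^{2r}/n}{1-R}\right).$$
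*In particular, in a large market with fixed $R<1$, every asymptotically stable sequence of networks is asymptotically efficient and asymptotically sorted.*

The reason is as follows. Agent $i$ can free any one of her links and offer herself, with her remaining connections, to a distant agent of nearly her own type. Each of her connections survives intact in at least $\kappa-1$ of these $\kappa$ offers, one step further away. Together the offers are worth at least $\kappa z_{ii}+Ru_i$. Freeing the links one at a time costs at most $u_i$ in total. Transfers cancel across the population, so stability forces
$$\kappa\sum_iz_{ii}+RU\le U$$
up to a small error. This says that $U$ is close to $\bar U$.

With a fixed quota and finitely many types, even isolated exceptions to sorting disappear.

**Theorem 2.** *Fix $\kappa$ and $\delta$ with $R<1$, and a finite set of types whose population shares are bounded away from zero. As $n\to\infty$, a sequence of networks is asymptotically stable if and only if both of the following hold:*

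1. *for all large $n$ the network is perfectly sorted and every agent has $\kappa$ links;*
2. *the girth tends to infinity.*

*Such a sequence exists if and only if every $\kappa n_x$ is even for all large $n$.*

## 4. Limits to sorting

### 4.1 Stability

When $R>1$, perfect sorting can be unstable at every population size.

**Proposition 1.** *Suppose that two types $x\ne y$ are present with $R\,z(y,x)\ge z(x,x)$ and $R\,z(x,y)\ge z(y,y)$. Then no perfectly sorted network is $\varepsilon$-stable for $\varepsilon<2\underline z/R$.*

For any quota and any $R>1$, the hypothesis holds whenever two types are close enough. The next example shows that the opposite of sorting can be stable.

**Example 1.** There are two types, and $z$ equals $a$ within types and $b<a$ across types. Place one type on the points and the other on the lines of a projective plane of order $q$. Link incident pairs, so that $\kappa=q+1$. Every link is a cross link. Each agent has all of her own type within distance two, and everybody within distance three. Let transfers be zero.

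By (1), deleting links or exchanging them for another cross link gains nothing. Suppose two agents of the same type link, each dropping at least one partner. For each of them $z_i(B_1(i))$ rises by at most $a-b$. Within distance two she now has at most $q^2+1$ others of her own type and $2q$ of the other type. Before, she had $q^2+q$ and $q+1$. Her gain is therefore at most
$$(1-\delta)(a-b)\,[1-\delta(q-1)].$$
The network is pairwise stable whenever $\delta(\kappa-2)\ge1$. For instance, this holds with 26 agents, $\kappa=4$ and $\delta\ge1/2$, however strong the complementarity.

The example has only about $2\kappa^2$ agents, so it is not a large market. The next theorem shows that the reversal survives in large markets.

Let $X^-$ and $X^+$ be finite sets of types with $\max X^-<\min X^+$. Let half of the agents have types in $X^-$ with frequencies $\pi^-$, and half in $X^+$ with frequencies $\pi^+$, up to rounding. Type $x$'s preference for the upper half is
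$$\phi(x)=\sum_y\pi^+(y)z(x,y)-\sum_y\pi^-(y)z(x,y).$$
We require that the upper half has the stronger preference for the upper half:
$$\max_{X^-}\phi<\min_{X^+}\phi .\tag{3}$$
With two types, (3) is just $g>0$. With more types it holds whenever $z$ has strictly increasing differences.

**Theorem 3.** *Assume (3) and fix $R_0>1$. For every sufficiently large even $D$, and then every sufficiently large prime power $q$, there is such a population with quota $\kappa=(q+1)^{D/2}$ and $n\ge\kappa^D$ agents, and a network $\mu$, with these properties:*

1. *Every agent has $\kappa$ links, and every link joins the lower half to the upper half.*
2. *The network is pairwise stable for every $\delta\in(0,1)$ with $R\ge R_0$.*
3. *At $R=R_0$ we have $U(\mu)\le(1-\eta)\max U$, where $\eta>0$ does not depend on $D$ or $q$.*

In this network an agent meets the other half at odd distances and her own half at even distances. A link within her own half would exchange these roles along one branch. Each layer of a branch carries about $R$ times the weight of the one before, and the last layer that matters is even. She therefore prefers to keep her own half in the even layers. Complementarity is what holds the reversed pattern in place.

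Theorem 1, together with Theorem 3 for two types and $D\to\infty$, gives the following.

**Corollary 1.** *Fix $R\ne1$. Asymptotic stability implies asymptotic sorting in every large market if and only if $R<1$. The same equivalence holds for asymptotic efficiency.*

### 4.2 Efficiency

Let $W(\beta)$ be the largest welfare of a network with at most $\beta$ cross links. Thus $W(0)$ is the best that perfect sorting can do, and $W(\infty)$ is the optimum. We write $\asymp$ for equality up to positive constant factors.

**Theorem 4.** *Fix $\kappa\ge3$, $\delta\in(0,1)$, and a finite set of at least two types whose shares are bounded away from zero.*

1. *If $R\le1$, then $W(0)/W(\infty)\to1$.*
2. *If $R>1$, put $\alpha=\log R/\log(\kappa-1)\in(0,1)$. For all large $n$, and uniformly over integers $\beta\ge1$,*
$$W(0)\asymp n^{1+\alpha},\qquad W(\beta)-W(0)\asymp n^{2\alpha}\min\{\beta\log_2(2\beta),\,n\}^{1-\alpha}.$$
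*Consequently there is $c>0$ such that every network with at most $cn/\log n$ cross links has welfare at most $(1-c)W(\infty)$.*

Above the threshold, most value travels along paths of length of order $\log n$. If about one link in $\log n$ crosses types, a fixed share of these paths cross. A policy that rewires a vanishing share of all links can therefore raise the welfare of the best sorted network by a fixed percentage. A policy that creates $o(n/\log n)$ cross links cannot.

## 5. Concluding discussion

The results locate the boundary of Becker's theorem in this model at $R=1$. Three questions remain open.

First, we do not prove that exactly pairwise stable networks exist in large markets with $R<1$. Theorem 2 gives existence only up to vanishing gains. Exact stability depends on small differences in overlap between otherwise equivalent partners.

Second, the quota in Theorem 3 grows with the population. For a fixed quota and $R>1$, Proposition 1 and Theorem 4 show that perfect sorting can be unstable and is inefficient. They do not show that a positive share of cross links can be stable as $n\to\infty$. We also leave open stability at $R=1$.

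Third, Theorem 4 bounds the number of cross links in an efficient network only from below. We expect $n/\log n$ to be the true order, but have no proof.

## References

Alimi, M., Bilò, D., Gawendowicz, H., Lenzner, P., 2026. The price of anarchy of the sum network creation game is not constant. arXiv:2612.27395.

Becker, G.S., 1973. A theory of marriage: Part I. *Journal of Political Economy* 81, 813–846.

Bjerre-Nielsen, A., 2015. Sorting in networks: adversity and structure. arXiv:1503.07389.

Bjerre-Nielsen, A., 2020. Assortative matching with network spillovers. *Journal of Economic Theory*, article 105028.

Bloch, F., Jackson, M.O., 2007. The formation of networks with transfers among players. *Journal of Economic Theory* 133, 83–110.

Bollobás, B., 1980. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics* 1, 311–316.

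Cames van Batenburg, W., Korsky, S., 2026. Asymptotically attaining the Moore bound. arXiv:2608.03965.

Chade, H., Eeckhout, J., 2020. Competing teams. *Review of Economic Studies* 87, 1134–1173.

de Martí, J., Zenou, Y., 2017. Segregation in friendship networks. *Scandinavian Journal of Economics* 119, 656–708.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Isham, K., Lakhotia, K., Monroe, L., Petrini, F., 2026. Kronecker products, polarity quotients and large graph constructions. arXiv:2608.27253.

Jackson, M.O., Rogers, B.W., 2005. The economics of small worlds. *Journal of the European Economic Association* 3, 617–627.

Jackson, M.O., Wolinsky, A., 1996. A strategic model of social and economic networks. *Journal of Economic Theory* 71, 44–74.

Legros, P., Newman, A.F., 2002. Monotone matching in perfect and imperfect worlds. *Review of Economic Studies* 69, 925–942.

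## Appendix A. Auxiliary results

### A.1 Slots

Give each agent $\kappa$ *slots*, each of which holds one of her links or is vacant. For a slot $e$ of agent $i$, let $\mu-e$ be the network with that slot emptied. Let $\tau_e$ be the transfer that $i$ receives there, which is zero for a vacant slot. Define
$$L_e=u_i(\mu)-u_i(\mu-e),\qquad v_e=\sum_k\delta^{d_{ik}(\mu-e)}z_{ik},\qquad \sigma_e=v_e-L_e-\tau_e .$$
The sum includes $k=i$. Thus $L_e$ is the loss from freeing the slot, and $v_e$ is what $i$ can then offer an outsider of her own type.

For each agent $k$, fix a shortest-path tree $T_k$ of her component, rooted at $k$. Every other agent $i$ in that component has one *parent slot* toward $k$. It holds the first link of her path to $k$ in $T_k$. For a slot $e$ of $i$, put
$$c_{ek}=\begin{cases}-\delta^{d_{ik}-1}&\text{if $e$ is the parent slot toward $k$,}\\ \delta^{d_{ik}}&\text{otherwise.}\end{cases}$$

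**Lemma 1.** *For any $R$ and any network the following hold.*

*(a) Summing over the slots of $i$, we have $\sum_ev_e\ge\kappa z_{ii}+Ru_i$ and $\sum_eL_e\le u_i$.*

*(b) For each slot $e$ of $i$, we have $v_e-L_e\ge\sum_kc_{ek}z_{ik}$. For $k\ne i$, summing over the slots of $i$ gives $\sum_ec_{ek}=-(1-R)w_{ik}$.*

*(c) Let the link $\ell=ij$ occupy slots $e$ and $\bar e$. Then $\omega_{\ell k}:=c_{ek}+c_{\bar ek}$ is zero if $\ell\in T_k$, and equals $\delta^{d_{ik}}+\delta^{d_{jk}}$ otherwise.*

*Proof.* Emptying a slot of $i$ other than the parent slot leaves $d_{ik}$ unchanged. In that case $k$ contributes $\delta^{d_{ik}}z_{ik}$ to $v_e$ and nothing to $L_e$. For the parent slot, $k$ contributes at least zero to $v_e$ and at most $\delta^{d_{ik}-1}z_{ik}$ to $L_e$. Toward each $k\ne i$ in her component, $i$ has one parent slot and $\lambda$ others. This gives (a) and (b).

For (c), if $j$ is the parent of $i$ in $T_k$, then $c_{ek}=-\delta^{d_{jk}}=-c_{\bar ek}$. If $\ell\notin T_k$, neither slot is a parent slot. ∎

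**Lemma 2.** *Let $R<1$, and let $\mu$ be $\varepsilon$-stable with transfers $\tau$. Suppose $d_{ij}>2r$, where $r\ge1$. Then for any slots $e$ of $i$ and $f$ of $j$,*
$$\sigma_e+\sigma_f\le\varepsilon+2E,\qquad E=\frac{3\bar zR^r+\Lambda|x_i-x_j|}{1-R}.$$

*Proof.* Let $\mu'$ result from emptying $e$ and $f$ and adding $ij$. Let $A$ be the set of agents within distance $r$ of $j$ in $\mu-f$. In that network at most $\lambda^t$ agents are at distance $t$ from $j$. We compare the weights $w_{ik}$ in $\mu'$ with those in $\mu-e$.

Suppose $k\in A$ is at distance $t$ from $j$ in $\mu-f$. Its path from $j$ avoids $i$, so its new weight is at least $\delta^t$. Its old weight is at most $\delta^{2r-t}$. The old weights on $A$ therefore total at most
$$\sum_{t=0}^r\lambda^t\delta^{2r-t}\le\sum_{t=0}^rR^{2r-t}\le\frac{R^r}{1-R}.$$

An agent outside $A$ loses weight only if her shortest paths from $i$ in $\mu-e$ use the link in $f$. Shortest paths from $i$ cross that link in one direction only, and reach its far end after at least $2r+1$ steps. These agents have total old weight at most $\delta^{2r}/(1-R)\le R^r/(1-R)$.

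Finally, restricting the sum $v_f$ to $A$ lowers it by at most $\bar zR^r/(1-R)$. Replacing $z_{jk}$ by $z_{ik}$ in it costs at most $\Lambda|x_i-x_j|/(1-R)$. Hence
$$u_i(\mu')-u_i(\mu-e)\ge v_f-E.$$
The same argument applies to $j$. The move gains at least $\sigma_e+\sigma_f-2E$, and this cannot exceed $\varepsilon$. ∎

### A.2 The flag network

Let $D=2m$ and $V=\mathbb F_q^{D+1}$. An *odd flag* is a chain of subspaces of dimensions $1,3,\dots,D-1$. An *even flag* is a chain of dimensions $2,4,\dots,D$. We write $F_b$ for the member of dimension $b$, with $F_0=0$ and $F_{D+1}=V$. The bipartite network $\Gamma$ links an odd flag to an even flag when together they form one chain.

A neighbor is chosen by filling each of $m$ missing dimensions in one of $q+1$ ways. So $\Gamma$ is regular of degree $\kappa=(q+1)^m$. Each side has
$$\kappa^{-1}\prod_{s=1}^{D+1}\frac{q^s-1}{q-1}=(1+o(1))\kappa^D$$
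vertices. Here $D$ is fixed and $q\to\infty$. Taking orthogonal complements for the standard bilinear form is an involutive automorphism of $\Gamma$ that exchanges the sides.

For a link $ii'$, let $P_t(i,i')$ consist of the vertices in $S_t(i)$ all of whose shortest paths from $i$ start with $ii'$.

**Lemma 3.** *The network $\Gamma$ has the following properties.*

*(a) Any two vertices on the same side are within distance $D$.*

*(b) For $1\le t\le D$ and every link $ii'$, we have $|P_t(i,i')|=(1+o(1))\kappa^{t-1}$. Hence $|S_t(i)|=(1+o(1))\kappa^t$.*

*(c) For distinct $F,F'$ on the same side, $|S_{D-1}(F)\cap B_{D-1}(F')|\le mD\kappa^{D-1}/q$.*

Part (a) for even flags is the diameter statement in Proposition 3.1 of Cames van Batenburg and Korsky (2026). Orthogonal complements give it for odd flags. The estimates in (c), and in (b) for $t=D$, are due to Alimi et al. (2026, Section 4). We prove (b) and (c) in the form needed here. The argument for (c) is theirs.

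*Proof of (b).* Let $A_t$ be the set of endpoints of the $\kappa^t$ walks of length $t$ from $i$. By (a), $A_D$ is a whole side. Since $|A_D|\le|A_t|\kappa^{D-t}$, we get $|A_t|\ge(1-o(1))\kappa^t$. At least $2|A_t|-\kappa^t=(1-o(1))\kappa^t$ endpoints are therefore reached by exactly one walk.

Such an endpoint is at distance $t$, because a shorter path could be padded to length $t$ in several ways. So it lies in some $P_t(i,i')$. The group $GL(V)$ is transitive on complete flags, so these $\kappa$ sets have equal size. Each has at most $\kappa^{t-1}$ elements.

*Proof of (c).* Choose $a$ with $F_a\ne F'_a$. Along any walk $F'=Y^0,\dots,Y^{D-1}$ we have
$$F'_a\supseteq Y^1_{a-1}\supseteq\dots\supseteq Y^{a-1}_1\subseteq\dots\subseteq Y^{D-1}_{D+1-a}.$$
Thus every $Y\in B_{D-1}(F')$ on the side opposite to $F'$ has $Y_{D+1-a}\cap F'_a\ne0$.

Now take a uniformly random walk $F=Y^0,\dots,Y^{D-1}$. For $0\le b\le D+1$ with $b\equiv a+s\pmod 2$, put
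$$\Delta_s(b)=a+b-2\dim(Y^s_b\cap F'_a).$$
For $1\le b\le D$, a step chooses $Y^{s+1}_b$ as a line in the two-dimensional space $Y^s_{b+1}/Y^s_{b-1}$. Consider the image of $Y^s_{b+1}\cap F'_a$ in this space. Unless the image is itself the chosen line,
$$\Delta_{s+1}(b)=1+\min\{\Delta_s(b-1),\Delta_s(b+1)\}.$$
This is checked directly for images of dimension $0$, $1$ and $2$. The recursion therefore holds throughout the walk with probability at least $1-mD/q$.

Each $\Delta_0(b)$ is positive and even. The boundary values are $a$ at $b=0$ and $D+1-a$ at $b=D+1$. When the recursion holds, induction gives
$$\Delta_s(b)\ge\min\{s+2,\ a+b,\ 2D+2-a-b\}.$$
At $s=D-1$ and $b=D+1-a$ this says $Y^{D-1}_{D+1-a}\cap F'_a=0$. So at most $mD\kappa^{D-1}/q$ of the walks end in $B_{D-1}(F')$. ∎

### A.3 Random networks

**Lemma 4.** *Let $\kappa\ge3$ and let $N$ be even. Pair the $\kappa N$ slots of $N$ agents uniformly at random, discard loops and merge repeated links. Then*
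$$\mathbb E|S_t(i)|\ge\kappa\lambda^{t-1}(1-12\lambda^t/N).$$

*Proof.* Reveal the pairing outward from $i$. In round $s$, reveal the partners of the unpaired slots of agents at distance $s-1$. There are at most $\kappa\lambda^{s-1}$ such steps. At most $3\lambda^s$ agents have been found by the end of the round. Each step therefore hits an agent already found with probability at most $3\lambda^s/N$.

A hit wastes two slots, which reduces $|S_t(i)|$ from its tree value $\kappa\lambda^{t-1}$ by at most $2\lambda^{t-s}$. Sum over $s\le t$ and use $\sum_{s\le t}\lambda^s\le2\lambda^t$. ∎

## Appendix B. Proofs

### B.1 Sorting: the welfare theorem

*Proof of Theorem 1.* The first inequality follows from (2).

For the second, order the agents by type. Cut them into consecutive blocks with sizes between $4\kappa^{2r}$ and $8\kappa^{2r}$. Since $|B_{2r}(i)|\le2\kappa^{2r}$, each agent is at distance more than $2r$ from at least half of her block. A bipartite graph with $N$ vertices per side and minimum degree at least $N/2$ has a perfect matching, by Hall's theorem. So there is a permutation $\psi$ that preserves the blocks and has $d_{i\psi(i)}>2r$ for all $i$. The type ranges of the blocks have total length at most one, so
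$$\sum_i|x_i-x_{\psi(i)}|\le8\kappa^{2r}.$$

Match the slots of $i$ one to one with those of $\psi(i)$, apply Lemma 2, and sum. Each slot appears twice, which gives
$$\sum_e\sigma_e\le\kappa n\left(\frac\varepsilon2+\frac{3\bar zR^r+8\Lambda\kappa^{2r}/n}{1-R}\right).$$
Transfers sum to zero, so Lemma 1(a) gives
$$\sum_e\sigma_e\ge\kappa\sum_iz_{ii}-(1-R)U=(1-R)(\bar U-U).$$
This proves the bound.

In a large market take $r=\lfloor\frac13\log_\kappa n\rfloor\to\infty$. Then $\bar U-U=o(\kappa n)$, while $\bar U\ge\underline z\kappa n$. This gives asymptotic efficiency. By (2), the number of links is then at least a constant times $\kappa n$. Also $\sum_{ij\in\mu}g_{ij}=o(\kappa n)$, and by compactness $g$ is bounded away from zero on $\{|x-y|\ge\rho\}$. This gives asymptotic sorting. ∎

### B.2 Sorting: the characterization

*Proof of Theorem 2.* Take an asymptotically stable sequence. Necessity has three steps.

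*Step 1: every slot has small $\sigma_e$.* By Theorem 1 and (2), there are $o(n)$ cross links and $o(n)$ vacant slots. So each type has order $n$ internal links. Fix $r$. For large $n$ and any slot $e$, some internal link of its owner's type has both ends at distance more than $2r$ from the owner.

By Lemma 1(b) and (c), the slots $f,\bar f$ of that link satisfy $\sigma_f+\sigma_{\bar f}\ge0$. Apply Lemma 2 to $e$ and one of these slots with nonnegative $\sigma$. This gives $\sigma_e\le\varepsilon_n+6\bar zR^r/(1-R)$. As $r$ is arbitrary, there is $\theta_n\to0$ with $\sigma_e\le\theta_n$ for every slot.

A vacant slot has $\sigma_e=v_e\ge\underline z$, so eventually there are none. By Lemma 1(b), every link $ij$ with slots $e,\bar e$ satisfies
$$\sum_k(c_{ek}z_{ik}+c_{\bar ek}z_{jk})\le2\theta_n.\tag{4}$$

*Step 2: internal links overlap only far away.* Fix $s$, and take $n$ so large that $2\theta_n<\underline z\delta^s$. For an internal link $\ell=ij$, the left side of (4) is $\sum_k\omega_{\ell k}z_{ik}$, a sum of nonnegative terms. Lemma 1(c) then gives
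$$\ell\text{ internal and }\ell\notin T_k\quad\Longrightarrow\quad d_{ik}>s\text{ and }d_{jk}>s.\tag{5}$$

*Step 3: there are no cross links.* We may assume that there are at least two types. Let $\beta$ be the number of cross links, and let $\gamma>0$ be the minimum of $g$ over distinct types. Put $h_{ik}=z_{ik}-z_{kk}$. Then $h_{ik}=0$ when $x_i=x_k$, and $h_{ik}+h_{ki}=-g_{ik}$. Lemma 1(b) gives
$$\sum_i\sum_{e\text{ of }i}\sum_kc_{ek}h_{ik}=(1-R)\sum_{\{i,k\}}w_{ik}g_{ik}\ge(1-R)\gamma\beta.\tag{6}$$

Group the left side by links. A cross link $\ell$ contributes the left side of (4) minus $\sum_k\omega_{\ell k}z_{kk}$, hence at most $2\theta_n$. An internal link $\ell=ij$ contributes $\sum_k\omega_{\ell k}h_{ik}$. By (5), the internal links together contribute at most
$$\kappa\bar z\sum_{(i,k):\ x_i\ne x_k,\ d_{ik}>s}\delta^{d_{ik}}.$$

A shortest path between agents of different types contains a cross link. To specify such a path of length $t$, choose that link, its direction, its position and the other $t-1$ steps. So at most $2\beta t\lambda^{t-1}$ ordered pairs of different types are at distance $t$. Now (6) yields
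$$(1-R)\gamma\beta\le\beta\Big(2\theta_n+2\kappa\bar z\sum_{t>s}tR^t\Big).$$
Taking $s$ large and then $n$ large forces $\beta=0$.

All links are now internal. A cycle through $k$ contains a link outside $T_k$, so by (5) its length exceeds $2s+1$. Since $s$ is arbitrary, the girth tends to infinity.

*Sufficiency.* Let $\mu$ be perfectly sorted and $\kappa$-regular with girth greater than $2s$. Set all transfers to zero. Then $u_i\ge\kappa z_{ii}(1-R^s)/(1-R)$. Deletions alone gain nothing.

Suppose $i$ and $j$ form a link, so that each keeps at most $\lambda$ old links. A shortest path from $i$ that starts with an old link stays in type $x_i$. One that starts with $ij$ continues in type $x_j$. Her new utility is therefore at most $(\lambda z_{ii}+z_{ij})/(1-R)$, and likewise for $j$. Since $g_{ij}\ge0$, the gain is at most $2\kappa\bar zR^s/(1-R)$. This vanishes as $s\to\infty$.

*Existence.* A $\kappa$-regular network on $n_x$ agents requires $\kappa n_x$ to be even. Conversely, fix $s$. For $\kappa\ge3$, a uniformly random $\kappa$-regular graph of any admissible order has girth greater than $2s$ with probability bounded away from zero as the order grows (Bollobás, 1980). For $\kappa=2$ use a cycle. Letting $s$ grow slowly completes the proof. ∎

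### B.3 Limits to sorting: stability

*Proof of Proposition 1.* Let $\mu$ be perfectly sorted, with any transfers. Take a slot $e$ of type $x$ and a slot $f$ of type $y$. Their owners lie in different components. Emptying both slots and linking the owners gains exactly
$$\frac{z(y,x)}{z(x,x)}v_e-L_e-\tau_e+\frac{z(x,y)}{z(y,y)}v_f-L_f-\tau_f .$$
Both ratios are at least $1/R$. Average over $e$ and $f$. Transfers cancel within each type, so by Lemma 1(a) the average gain is at least $(z(x,x)+z(y,y))/R\ge2\underline z/R$. ∎

*Proof of Theorem 3.* Take $\mu=\Gamma$, with one half of the population on each side. Part 1 holds, and $n\ge\kappa^D$ for large $q$.

*Placing the types.* Place the agents of each half on their side uniformly at random. Consider the sets $S_t(i)$ for $1\le t\le D$ and $P_t(i,i')$ for $2\le t\le D$. Each lies on one side and has at least $\kappa/2$ elements. Their number is polynomial in $\kappa$.

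By Hoeffding's (1963) inequality for sampling without replacement, a given type's frequency in a given set differs from its mean by more than $\kappa^{-1/3}$ with probability at most $2\exp(-\kappa^{1/3})$. So we can fix a placement in which all these sets have type frequencies $\pi^\pm+o(1)$.

*Transfers.* Let $a_i$ be the mean of $z(x_i,\cdot)$ under the frequencies $\pi^\pm$ of $i$'s own half. Let $b_i$ be its mean under those of the other half. Then $a_i-b_i$ equals $\phi(x_i)$ in the upper half and $-\phi(x_i)$ in the lower half. Let $\phi^*$ be the midpoint of the gap in (3), and let $\zeta$ be half its width. Put
$$Q=1+R^2+\dots+R^{D-2},\qquad \Sigma=(1+R)Q=\sum_{t=1}^DR^{t-1},\qquad c=\frac{R_0-1}{R_0+1}\min\{\zeta,\underline z\}.$$
For every $R\ge R_0$,
$$(R-1)Q\zeta\ge c\Sigma\qquad\text{and}\qquad R^{D-1}\underline z\ge c\Sigma.\tag{7}$$

On each link let the upper agent pay the lower agent $(1-\delta)(R-1)Q\phi^*$. Measure payoffs in units of $1-\delta$, and define
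$$\ell_i=(b_i+Ra_i)Q,\qquad s_i=(a_i+Rb_i)Q,\qquad p_i=\ell_i\mp(R-1)Q\phi^*,$$
with the minus sign in the upper half. We will see that $\ell_i$ approximates the value of an existing link, and $s_i$ approximately bounds that of a new link within one's own half. The number $p_i$ is $\ell_i$ plus the transfer received. By (7),
$$p_i-s_i=(R-1)Q\,|\phi(x_i)-\phi^*|\ge c\Sigma.\tag{8}$$

Take $D\ge4\bar z/c$, so that $\bar z\le c\Sigma/4$. Put $\xi=c\Sigma/3$. Each error below is at most $\bar z+o(1)\Sigma$, where the $o(1)$ depends only on the network and the placement. So for large $q$ each error is at most $\xi$, simultaneously for all $R\ge R_0$. Also $p_i>\xi$ by (8).

*Deviations.* Consider a move in which $i$ drops a set $J$ of links and possibly links to a new partner $j$. We use (1). For $t>D$, the ball $B_t(i)$ already contains everybody by Lemma 3(a), so these terms cannot rise. A shortest path from $i$ never returns to $i$. Hence for $t\le D$ her new ball is contained in
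$$\Big(B_t(i)\setminus\bigcup_{ii'\in J}P_t(i,i')\Big)\cup B_{t-1}(j),\tag{9}$$
where all sets refer to $\Gamma$. The last set is absent if no link is formed.

The sets $P_t(i,i')$ are disjoint for different $i'$. They lie in the other half for odd $t$ and in $i$'s own half for even $t$. By Lemma 3(b) and the placement, each dropped link removes the value
$$\sum_{t=1}^D\delta^{t-1}z_i(P_t(i,i'))\ge\ell_i-\bar z-o(1)\Sigma .$$
The term $\bar z$ covers $t=1$. There are three cases.

*No link is formed.* The net payoff of $i$ changes by at most $-|J|(p_i-\xi)\le0$.

*The partner $j$ is in the same half.* The quota forces $|J|\ge1$. For $t\ge2$, the ball $B_{t-1}(j)$ consists of $S_{t-1}(j)$ and $O(\kappa^{t-2})$ other agents. This sphere lies in $i$'s own half for odd $t$ and in the other half for even $t$. The sets $B_{t-1}(j)$ in (9) therefore add at most $s_i+\xi$. Leaving aside the transfer on the new link, the net payoff of $i$ changes by at most $s_i-p_i+2\xi$. This is negative by (8), and the same holds for $j$.

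*The partner $j$ is in the other half.* Again $|J|\ge1$. At radii $t<D$ the new link adds at most $\ell_i-R^{D-1}a_i+\bar z+o(1)\Sigma$.

At radius $D$, all of $i$'s own half was already in her ball. So within that half the new link can only restore members of the sets $P_D(i,i')\subseteq S_{D-1}(i')$. Since $j\ne i'$, Lemma 3(c) shows that it restores $o(\kappa^{D-1})$ members of each. We include this in the error for each dropped link. In the other half it adds only members of $B_{D-2}(j)$, of which there are $O(\kappa^{D-2})$.

Leaving aside the transfer on the new link, the net payoff of $i$ changes by at most
$$\ell_i-p_i-R^{D-1}a_i+2\xi.$$
Add the same bound for $j$. Since $p_i+p_j=\ell_i+\ell_j$, (7) shows that the sum is at most $-2c\Sigma+4\xi<0$.

No move has a positive gain, which proves part 2.

*Welfare.* Fix $R=R_0$ and let $q\to\infty$. Let $A$ be the sum of the two half-population means of $a_i$, taken with weights $\pi^\pm$. The corresponding sum for $b_i$ is $A-G$, where
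$$G=\sum_x\pi^+(x)\phi(x)-\sum_x\pi^-(x)\phi(x)>0.$$
Agents at distance $D+1$ contribute at most $\bar zn\delta^D=O(1)$ to $u_i$. So $u_i=(1+o(1))\kappa\ell_i$, and
$$U(\mu)=(1+o(1))\tfrac n2\,\kappa Q\,[(1+R)A-G].$$

For comparison, identify each flag with its orthogonal complement and discard loops. This folded network has $n/2$ vertices, degrees at most $\kappa$ and diameter at most $D$. From $n/2\le|B_t(i)|\max_k|B_{D-t}(k)|$ it follows that its spheres have $(1+o(1))\kappa^t$ elements for $t\le D$.

Place each half at random on its own copy of the folded network. Expected welfare is $(1+o(1))\frac n2\kappa Q(1+R)A$. Part 3 follows with $\eta=G/(2(1+R_0)A)$. ∎

### B.4 Limits to sorting: efficiency

*Proof of Theorem 4.* Constants $c,C>0$ may change from line to line, but do not depend on $n$ or $\beta$. Put $H=\lfloor\log_\lambda n\rfloor$ and $w_i=\sum_{k\ne i}w_{ik}$. When applying Lemma 4 to a type with odd $n_x$, we leave one agent out.

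*Part 1.* In any network,
$$w_i\le\kappa\sum_{t=1}^HR^{t-1}+n\delta^H,\qquad n\delta^H\le\lambda R^H .$$
The identity in (2) holds for every $R$ and gives $U\le\sum_iz_{ii}w_i$, with equality under perfect sorting. Lemma 4, applied to each type, gives a random perfectly sorted network with
$$\mathbb Ew_i\ge\kappa\sum_{t=1}^HR^{t-1}(1-C\lambda^{t-H}).$$
If $R<1$, both bounds tend to $\kappa/(1-R)$. If $R=1$, both are $\kappa H+O(1)$. This proves part 1.

*Part 2: the scale of welfare.* Now $\delta=\lambda^{\alpha-1}$. In any network,
$$|S_t(i)|\le Cn\lambda^{-(H-t)_+},\qquad \delta^{t-1}|S_t(i)|\le Cn^\alpha\max\{\delta,1/R\}^{|t-H|}.\tag{10}$$
Summing over $t$ gives
$$w_i\le Cn^\alpha,\qquad \sum_tt\,\delta^{t-1}|S_t(i)|\le Cn^\alpha\log n.\tag{11}$$
Hence $W(\infty)\le Cn^{1+\alpha}$. Apply Lemma 4 with $\lambda^t$ of the order of a small multiple of $n$. It shows that each type alone can achieve $\sum_iw_i\ge cn^{1+\alpha}$. Thus $W(0)\asymp n^{1+\alpha}$.

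Put $K=\beta\log_2(2\beta)$ and $u_0=\lfloor\log_\lambda K\rfloor$. Then $u_0+1\asymp\log_2(2\beta)$, so
$$\beta(u_0+1)\lambda^{-u_0}\asymp1,\qquad n^2\delta^{2H-u_0}\asymp n^{2\alpha}K^{1-\alpha}.\tag{12}$$

*Upper bound.* Take a network with at most $\beta$ cross links and delete them. The result is perfectly sorted. Only pairs with a shortest path through a cross link lose anything. Let $M_t$ count such ordered pairs at distance $t+1$.

Split the path at the cross link into pieces of lengths $s$ and $t-s$. For $t=2H-u$ with $0\le u\le2H$, (10) gives
$$M_t\le C\beta n^2\sum_{s=0}^t\lambda^{-(H-s)_+-(H-t+s)_+}\le C\beta n^2(u+1)\lambda^{-u}.$$
Indeed, the terms with $H-u\le s\le H$ equal $\lambda^{-u}$, and the others decrease geometrically. Use this bound for $u>u_0$, and use $M_t\le n^2$ for all other $t$. By (12), the welfare lost is at most
$$\bar z\sum_t\delta^tM_t\le Cn^2\delta^{2H-u_0}\Big(1+\sum_{j\ge1}(j+1)R^{-j}\Big)\le Cn^{2\alpha}K^{1-\alpha}.$$
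Together with $W(\infty)\le Cn^{1+\alpha}$, this proves the upper bound.

*Lower bound.* Let $\mu^0$ attain $W(0)$. It is optimal for each type separately. By (11), each type therefore has at least $cn$ agents with $w_i\ge cn^\alpha$. Call them *well connected*.

By (10), there is a constant integer $J$ such that each well connected agent has $|S_t(i)|\ge cn$ for some $t$ with $|t-H|\le J$. Put $H'=H-J$. Since $|S_{s+1}(i)|\le\lambda|S_s(i)|$ for $s\ge1$, these agents satisfy
$$|S_s(i)|\asymp\lambda^s\qquad\text{for }0\le s\le H'.\tag{13}$$

First suppose $K\le c_0n$, for a small constant $c_0$ chosen below. In particular $u_0\le H'$. Fix two types $x\ne y$. Make $\beta$ independent draws, each consisting of a uniformly random slot of type $x$ and an independent one of type $y$. Empty all drawn slots. Then link the two owners in each draw whose slots appear in no other draw. The resulting network respects the quota and has at most $\beta$ cross links.

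Each old link is deleted with probability at most $C\beta/n$. Fix one old shortest path for each connected pair. By (11), the expected welfare lost on old connections is at most
$$C\beta n^\alpha\log n.\tag{14}$$

Now fix well connected agents $i$ of type $x$ and $j$ of type $y$. Call a draw *useful* if two conditions hold in $\mu^0$:

- its owners are at distances $s,s'\le H'$ from $i$ and $j$ respectively, with $s+s'=2H'-u_0$;
- its slots are not the parent slots toward $i$ and $j$ respectively.

There are $u_0+1$ choices of $(s,s')$. By (12) and (13), a draw is useful with probability $p\asymp(u_0+1)\lambda^{-u_0}\asymp1/\beta$.

A useful draw joins $i$ to $j$ by a path of length $2H'-u_0+1$, unless another draw takes one of the at most $4H+2$ slots on that path. Conditional on the useful draw, this has probability at most $C\beta\log n/n$. So such a path is created with probability at least
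$$1-(1-p)^\beta-\beta p\cdot C\beta\log n/n\ \ge\ c-C\beta\log n/n.\tag{15}$$

If $\beta\le\sqrt n$, then $\beta\log n/n\to0$. If $\beta>\sqrt n$, then $\log n\le2\log_2(2\beta)$, so $\beta\log n/n\le2c_0$. For small $c_0$ and large $n$, (15) is therefore bounded away from zero. Sum over the at least $cn^2$ pairs $(i,j)$. The expected gain is at least
$$cn^2\delta^{2H-u_0}\ge cn^{2\alpha}K^{1-\alpha}.$$

The ratio of the loss (14) to this gain is at most
$$C(K/n)^\alpha\,\frac{\log n}{\log_2(2\beta)}.$$
It tends to zero uniformly for $\beta\le\sqrt n$, and is at most $Cc_0^\alpha$ otherwise. Choose $c_0$ small enough that it is below $1/2$. Then some outcome of the draws improves on $W(0)$ by at least $cn^{2\alpha}K^{1-\alpha}$.

If $K>c_0n$, use the largest $\beta'$ with $K'=\beta'\log_2(2\beta')\le c_0n$. It has $K'\ge c_0n/4$, so
$$W(\beta)-W(0)\ge W(\beta')-W(0)\ge cn^{1+\alpha}.$$
This proves the two-sided estimate.

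Finally, $W(\infty)-W(0)$ is at least a fixed share of $W(\infty)$. For $\beta\le cn/\log n$ with $c$ small, the upper bound shows that $W(\beta)$ closes at most half of this gap. This gives the last assertion. ∎
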